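# THE VALUE OF A SWITCH IN RLVR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Prompts for reinforcement learning with verifiable rewards (RLVR) can be selected by scoring fresh candidates, for example by gradient alignment, or by reusing cached success rates. We determine what each option can achieve in the expected dynamics of GRPO and RLOO on linear-threshold tasks with log-concave features. For every number $k$ of cache refreshes, we characterize the least cost of reaching failure rate $\varepsilon$, up to constants independent of the dimension, the covariance, the task and $k$. The lower bound covers every on-policy selector, including selectors that know the solution. A gradient-free strategy attains it. On a fixed task, the optimal cost is $\Theta(\varepsilon^{-3})$ without a refresh, which uniform sampling already achieves. One refresh gives $\Theta(\varepsilon^{-9/4})$ and two give $\Theta(\varepsilon^{-27/13})$. The limiting cost $\Theta(\varepsilon^{-2})$ takes $\log_3\log(1/\varepsilon)\pm O(1)$ refreshes when the target is known and $\Theta(\log(1/\varepsilon))$ when it is not. The improvement persists on finite pools after cache construction is charged.

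## 1 INTRODUCTION

Gradient alignment ranks prompts by how well their current policy gradients agree with a validation gradient (Yang et al., 2026). Cached success-rate (SR) selection scores a pool once and reuses the result. Anonymous (2027) compares the two and reports that alignment leads early, that SR leads later, and that switching from the first to the second beats both. In the same experiments, alignment loses to uniform sampling once scoring is charged. Cache refresh and the timing of the switch are left open.

Experiments on particular selectors cannot show whether a better score would repay its cost, or how much any switching schedule could gain. These questions require an optimum over all selectors and over the whole run. We find that optimum, up to constants, in a teacher–student model of RLVR.

**From on-policy scoring to refreshed caches.** Late in training, few prompts remain informative. An on-policy selector pays to find them again at every step, and we show that no choice among its candidates makes up for this expense. A cache pays once, but it locates these prompts only as precisely as the checkpoint that built it. The optimal cost is therefore determined by the error levels at which caches are built.

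Our contributions are: (i) a distribution-free limit on on-policy selection; (ii) matching upper and lower cost bounds for every task in the model and every number of refreshes, which is the main result; and (iii) the resulting exponents, refresh counts and cache-inclusive costs.

**Related approaches.** Existing analyses treat one-step selection gains (Fan et al., 2026), optimal weights for a scalar success rate (Heckel et al., 2026), or policy gradients under a margin condition (Mousavi-Hosseini and Erdogdu, 2026). Sorscher et al. (2022) analyze perceptron pruning. Zhang and Du (2025) contrast static reweighting with an idealized spectral oracle. The closest results are those of Cui et al. (2026), who numerically optimize margin-based schedules for isotropic Gaussian data, and Rajaraman et al. (2026), who prove savings for ensembles built in $O(\log(1/\varepsilon))$ filtering rounds. We know of no earlier matching bounds over all on-policy selectors with a given number of refreshes.

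Several of our tools are established. The task is a variant of the RL perceptron (Patel et al., 2023). Caching hard examples and localizing near a boundary are classical (Felzenszwalb et al., 2010; Balcan and Long, 2013). Our filter induces the truncated likelihood weights of Tajwar et al. (2026); see also Davis and Recht (2025). Lemma 1 is the usual regret inequality (Zinkevich, 2003; Ji and Telgarsky, 2018). Doubly logarithmic schedules also occur in batched bandits (Perchet et al., 2016).

## 2 SETTING AND COMPARISON OBJECTIVES

**Policies and updates.** Each prompt $x\sim\mu$ has one correct response, produced with probability $p_\theta(x)$. The parameter $\theta\in\mathbb R^d$ is the displacement from a base policy, so training starts at $0$. Write

$$\ell_\theta=-\log p_\theta,\qquad L(\theta)=\mathbb E\,\ell_\theta,\qquad \mathrm{err}(\theta)=\mathbb E(1-p_\theta)\le L(\theta),\qquad L_0=L(0).$$

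The expected update on a prompt is $\omega(p_\theta)\nabla p_\theta$, where $\omega$ is smooth and $0<\omega_-\le\omega\le\omega_+$ on $[0,1]$. RLOO (Ahmadian et al., 2024) has $\omega=1$. For GRPO (Shao et al., 2024) with $K\ge2$ responses of equal length, conditioning on the number of successes gives

$$\omega(p)=\sum_{s=1}^{K-1}c_s\binom Ks p^{s-1}(1-p)^{K-s-1},\qquad c_s>0,$$

which also qualifies.

**Tasks.** Except in Theorem 1, a prompt consists of $H$ independent features $X_1,\dots,X_H$ from a centered log-concave distribution on $\mathbb R^d$. Its covariance $\Sigma\succ0$ is arbitrary, scaled so that $\|\Sigma\|_{\rm op}\le1$. Put $\|v\|_\Sigma^2=v^\top\Sigma v$.

The correct $h$th token is $\operatorname{sign}\langle\theta^\star,X_h\rangle$, where $\|\theta^\star\|_\Sigma=1$. The policy draws tokens independently and outputs $+1$ with probability $\sigma(\langle\theta_{\rm base}+\theta,X_h\rangle)$, where $\sigma$ is the logistic function. The reward is one exactly when all $H$ tokens are correct.

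**Cached selection.** A *cache* records each prompt's number $S$ of successes in $Q$ rollouts from one checkpoint. A *source* is the pool reweighted by a nonnegative function $\nu$ of the count in one cache. Its density relative to $\mu$ is

$$w(x)=\mathbb E[\nu(S)\mid x]\,/\,\mathbb E\,\nu(S).$$

Uniform sampling, balanced SR and hardest-first selection are all sources. A cache of the base policy is free. Each later cache is a *refresh*.

**On-policy selection.** At time $t$, a strategy draws candidates from an available source $w_t$. It accepts candidate $x$ for one update with probability $\alpha_t(x)\in[0,1]$, so that

$$\dot\theta_t=\mathbb E\big[w_t\,\alpha_t\,\omega(p_{\theta_t})\nabla p_{\theta_t}\big].\tag{1}$$

The acceptance rule is any measurable function. It may use exact gradients, validation data, $\theta^\star$ or the future of the run. Changing the rule, or moving between available sources, is free.

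**Common-target cost.** At a fixed step size per prompt, time in (1) is proportional to the number of candidates examined. We call it the *cost*. Let $T_k(\varepsilon)$ be the infimal cost of reaching $\mathrm{err}\le\varepsilon$ with at most $k$ refreshes. Section 5.5 also charges for the refreshes.

The task will enter our bounds only through

$$D(r)=\min\{\|U\|^2:L(U)\le r\}.$$

For $\varepsilon<L_0$, define

$$\Phi_k(\varepsilon)=\inf_{L_0=\varepsilon_0\ge\varepsilon_1\ge\dots\ge\varepsilon_{k+1}=\varepsilon}\ \sum_{j=1}^{k+1}\frac{\varepsilon_{j-1}}{\varepsilon_j}\,D(\varepsilon_j),\tag{2}$$

and set $\Phi_k(\varepsilon)=0$ otherwise. Both $D$ and $\Phi_k$ are nonincreasing.

Unless stated otherwise, constants, including those in $\lesssim$ and $\asymp$, depend only on $H$, $Q$, $\omega_\pm$ and $\|\theta_{\rm base}\|_\Sigma$.

## 3 A GRADIENT-FREE SWITCHING STRATEGY

**Failure filter.** For each candidate, draw $J$ uniformly from $\{0,\dots,Q-1\}$. Generate $J$ pilot rollouts and accept the candidate if none succeeds. Training then uses fresh responses. The acceptance probability is

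$$\alpha=\frac{1-(1-p_\theta)^Q}{Qp_\theta}.\tag{3}$$

**Switching procedure.** Fix levels $\varepsilon_0\ge\dots\ge\varepsilon_{k+1}$ as in (2), and let $C_\star$ be the constant chosen in Appendix C. Start with uniform candidates. For $j=1,\dots,k$, refresh when $L$ first reaches $C_\star\varepsilon_j$, and switch to the prompts with at least one failure in the new cache. Apply the filter throughout, and stop when $L$ reaches $C_\star\varepsilon_{k+1}$.

## 4 PROOF DESIGN

Both bounds compare a run with a shrunken copy of its own endpoint.

**Lemma 1.** *Suppose $\ell_\theta(x)$ is convex in $\theta$ and $\dot\theta_t=-\mathbb E[q_t\nabla\ell_{\theta_t}]$, with $q_t\ge0$ and $\theta_0=0$. For every $U$,*

$$\int_0^T\mathbb E\big[q_t(\ell_{\theta_t}-\ell_U)\big]dt\le\tfrac12\big(\|U\|^2-\|\theta_T-U\|^2\big).\tag{4}$$

*If $U=c\theta_T$ with $|c|\le1/4$, the right side is at most $-\|\theta_T\|^2/4$. In particular,*

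$$\|\theta_T\|^2\le4\int_0^T\mathbb E[q_t\ell_U]\,dt.\tag{5}$$

*Proof.* By convexity,

$$\tfrac{d}{dt}\tfrac12\|\theta_t-U\|^2=\mathbb E[q_t\langle\nabla\ell_{\theta_t},U-\theta_t\rangle]\le\mathbb E[q_t(\ell_U-\ell_{\theta_t})].$$

Integrate to obtain (4). For $U=c\theta_T$, its right side is $-(1-2c)\|\theta_T\|^2/2$. Then use $\ell\ge0$. □

The flow (1) has this form with $q_t=w_t\alpha_t\omega(p_{\theta_t})p_{\theta_t}\le\omega_+w_t$. This bound removes the acceptance rule from (5), which lets us treat all selectors at once.

The upper bound has a further difficulty. Policy gradients nearly vanish on prompts that the policy gets confidently wrong. If such prompts carried much of the loss, however, a shrunken checkpoint would have lower loss than every earlier iterate. Inequality (4) rules this out for the strategy of Section 3.

## 5 RESULTS

### 5.1 A Distribution-Free Limit

**Theorem 1.** *Consider any prompt distribution and any softmax policy whose next-token logits are affine in $\theta$, with square-integrable features and offsets. Let $\theta_t$ follow (1) with $w_t=1$ and any acceptance rule. Let $\bar\theta_t$ be gradient flow on $L$ from $0$. Then*

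$$\|\theta_T\|^2\le4\omega_+T\,L(\theta_T/4),\qquad L(\bar\theta_{\omega_+T})\le\tfrac98\,L(\theta_T/4).$$

*Proof.* The loss is a sum of log-sum-exp functions minus affine functions, so it is convex. The first claim is (5). Since $L(\bar\theta_t)$ is nonincreasing, (4) gives $L(\bar\theta_s)\le L(U)+\|U\|^2/(2s)$. Take $U=\theta_T/4$ and $s=\omega_+T$, and apply the first claim. □

Thus likelihood training on all candidates matches any selected run, once that run's displacement is shrunk by a factor of four. In the task model, the comparison holds for the reward itself.

### 5.2 Optimal Cost with $k$ Refreshes

**Theorem 2 (Main theorem).** *There is a $Q_0$, depending only on $H$, $\omega_\pm$ and $\|\theta_{\rm base}\|_\Sigma$, such that for each $Q\ge Q_0$ some constant $C$ satisfies*

$$C^{-1}\,\Phi_k(C\varepsilon)\ \le\ T_k(\varepsilon)\ \le\ C\,\Phi_k(\varepsilon/C)$$

*for every task, every $k\ge0$ and every $\varepsilon>0$. The strategy of Section 3 attains the upper bound. The lower bound holds for all $Q\ge1$.*

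Appendices A–C give the proof.

**Success counts match every other score.** Suppose some strategy reaches failure rate $\varepsilon$ at cost $T$. By Theorem 2, the gradient-free strategy reaches $O(\varepsilon)$ at cost $O(T)$ on the same task, with the same number of refreshes.

Each term of (2) describes one phase. Reaching level $\varepsilon_j$ takes about $D(\varepsilon_j)$ units of training on informative prompts. These prompts make up a fraction of about $\varepsilon_j/\varepsilon_{j-1}$ of a subset cached at level $\varepsilon_{j-1}$.

### 5.3 Cost Exponents

Say that a task has *exponent* $\gamma\ge2$ if $D(r)\asymp r^{-\gamma}$ for $r_{\min}<r\le r_{\max}$. In Sections 5.3 and 5.4, constants may also depend on $\gamma$, $r_{\max}$ and the constants in this relation. They do not depend on $r_{\min}$, and targets lie in the range $Cr_{\min}<\varepsilon\le1/C$.

Every fixed task has exponent $2$ with $r_{\min}=0$. Power-law spectra give any $\gamma>2$ over arbitrarily long ranges (Appendix D).

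**Corollary 1 (Every refresh improves the exponent).** *For a task with exponent $\gamma$ and $Q\ge Q_0$, uniformly in $k$,*

$$T_k(\varepsilon)\asymp\varepsilon^{-\gamma_k},\qquad\gamma_k=\frac{\gamma}{1-(\gamma+1)^{-(k+1)}}.$$

*Hence $T_k(\varepsilon)=O(\varepsilon^{-\gamma})$ if and only if $k\ge\log_{\gamma+1}\log(1/\varepsilon)-O(1)$.*

Table 1: Optimal cost exponents.

| Refreshes | 0 | 1 | 2 | Unlimited |
|---|---|---|---|---|
| General $\gamma$ | $\gamma+1$ | $\frac{(\gamma+1)^2}{\gamma+2}$ | $\frac{(\gamma+1)^3}{\gamma^2+3\gamma+3}$ | $\gamma$ |
| $\gamma=2$ | $3$ | $9/4$ | $27/13$ | $2$ |

When $\theta_{\rm base}=0$, the last column is also optimal for an oracle that supplies arbitrary prompts with no search cost (Appendix B).

**Theorem 3 (Uniform sampling is optimal without a refresh).** *For a task with exponent $\gamma$, the flow with $w_t=\alpha_t=1$ reaches failure rate $\varepsilon$ at cost $O(\varepsilon^{-\gamma-1})$.*

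On such tasks, no combination of gradient alignment and an initial cache improves on plain GRPO or RLOO by more than a constant factor in cost.

### 5.4 Switching without a Known Target

**Corollary 2.** *Consider a task with exponent $\gamma$ and $Q\ge Q_0$.*

1. *With levels $\varepsilon_j=2^{-j}L_0$, a single run reaches every target $\varepsilon$ at cost $O(\varepsilon^{-\gamma})$, after $O(\log(1/\varepsilon))$ refreshes.*
2. *Any single run that reaches every target $\varepsilon$ at cost $O(\varepsilon^{-\gamma})$ has made $\Omega(\log(1/\varepsilon))$ refreshes by then.*
3. *If $r_{\min}=0$, any fixed run with finitely many refreshes needs cost $\Omega(\varepsilon^{-\gamma-1})$ as $\varepsilon\to0$, with a constant depending on the run.*

The third statement covers every one-time trigger that ignores the target and the budget, including a trigger computed from exact local gradient contrasts. A single switch improves the exponent only if its timing depends on how far training will go.

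### 5.5 Cache-Inclusive Costs

**Proposition 1.** *Fix a task, $k\ge1$ and $Q\ge Q_0$. Train on a pool of $N=\lceil\varepsilon^{-1}\log^3(1/\varepsilon)\rceil$ independent prompts, and charge a fixed price per prompt for each cache. With probability tending to one as $\varepsilon\to0$:*

1. *The strategy of Section 3 reaches population failure rate $C_\star\varepsilon$ at total cost $O(\varepsilon^{-\gamma_k})$, where $\gamma=2$.*
2. *Every strategy without a cache needs cost $\Omega(\varepsilon^{-3})$ to reach that rate.*

Here the constants may depend on the task, $k$ and the price. Appendix E gives the proof.

## 6 DISCUSSION AND LIMITATIONS

The switch studied by Anonymous (2027) moves to a cache of the initial policy, so its counterpart here has $k=0$. The reported gains are compatible with our bounds, which leave constant factors open. Our results identify rebuilding the cache at the switch as the change that improves the rate.

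**Limitations.** We analyze expected, continuous-time updates at a fixed step size per prompt. Sampling noise, adaptive optimizers and feature learning are not covered. Theorem 2 assumes independent log-concave token features, one correct response, an exact verifier and a pool drawn from the target distribution. Alignment may be worth much more when a pool contains irrelevant or mislabeled prompts. A source uses one cache at a time, so intersections of several caches are outside the lower bound.

The proof gives a very large $Q_0$. Monitoring $L$ is treated as uncharged evaluation. The optimal levels for fixed $k$ depend on $D$, although the halving schedule does not. We report no experiments, and refresh is not always helpful in practice: Sudalairaj et al. (2026) found that re-profiling reduced accuracy in a pipeline that also adapts group sizes.

## 7 CONCLUSION

For linear-threshold RLVR with log-concave features, formula (2) gives the optimal selection-and-training cost for every number of cache refreshes, up to constants. Success counts suffice to attain it. On power-law tasks, on-policy scoring leaves the cost exponent unchanged, while each suitably timed refresh lowers it.

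## A GEOMETRY OF POLICIES AND CACHES

**Density bounds.** Marginals of an isotropic log-concave vector along orthonormal directions are isotropic and log-concave. In three dimensions, there is an absolute constant $c_0\in(0,1)$ such that every such density satisfies

$$c_0\mathbf 1\{\|z\|_\infty\le c_0\}\le f(z)\le c_0^{-1}e^{-c_0\|z\|_1}\tag{6}$$

(Lovász and Vempala, 2007; Klivans et al., 2009). If $d<3$, append independent Gaussian coordinates for the analysis.

**Coordinates.** Let $u^\star=\Sigma^{1/2}\theta^\star$ and $u=\Sigma^{1/2}(\theta_{\rm base}+\theta)$. Put $a=\langle u,u^\star\rangle$, $b=\|u-au^\star\|$ and $a_\pm=\max(\pm a,0)$. Define

$$\rho=\frac{1+b}{1+b+a_+},\qquad\tilde\rho=\frac{1+b}{1+b+|a|}\le\rho,\qquad\kappa=1+b+a_-.$$

The quantity $\rho$ measures error, and $\kappa$ measures overconfidence. Primes denote the same quantities for a second parameter $\theta'$.

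Define the shrunken parameter $\theta^\circ=\pm\theta/(4(1+b))$, with the plus sign when $a\ge0$ and the minus sign otherwise.

**Lemma 2.** *For all $\theta$ and $\theta'$:*

*(a) $\mathrm{err}(\theta)\asymp\rho$, $\;L(\theta)\asymp\kappa\rho$, and $\mathbb E\ell_\theta^2\lesssim\kappa L(\theta)$.*

*(b) $\mathbb E\big[\ell_\theta\log\frac1{1-p_{\theta'}}\big]\lesssim\kappa'(1+\rho/\rho')L(\theta)$.*

*(c) $\mathbb E[w\ell_\theta]\lesssim L(\theta)/\tilde\rho'$ for every source $w$ from a cache at $\theta'$.*

*(d) $\kappa(\theta^\circ)\lesssim1$, and $L(\theta^\circ)\le C_1\tilde\rho$ for a constant $C_1$.*

*Only the constant in (c) depends on $Q$.*

*Proof.* For one token, let $\xi=\Sigma^{-1/2}X$ and $y=\operatorname{sign}\langle u^\star,\xi\rangle$, and let $m=y\langle u,\xi\rangle$ be the margin. With $\varphi(m)=\log(1+e^{-m})$, we have $p_\theta=\prod_h\sigma(m_h)$ and $\ell_\theta=\sum_h\varphi(m_h)$.

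Choose orthonormal $u^\star,e_1,e_2$ whose span contains $u$, with $u'=a'u^\star+b'e_1$. Let $z=(z_0,z_1,z_2)$ be the corresponding coordinates of $y\xi$. Its density $f$ is supported on $z_0\ge0$ and satisfies (6) there, up to a factor of two. Moreover,

$$m'=a'z_0+b'z_1,\qquad m=az_0+bg,\qquad|g|\le|z_1|+|z_2|.$$

*(a)* We have $\mathrm{err}\asymp\mathbb E\sigma(-m)$, $L=H\,\mathbb E\varphi(m)$ and $\mathbb E\ell^2\le H^2\,\mathbb E\varphi(m)^2$. It therefore suffices to treat one token.

For the lower bounds, take $\theta'=\theta$, so that $g=z_1$. The event

$$c_0\rho/8\le z_0\le c_0\rho/4,\qquad-c_0\le z_1\le-c_0/2$$

has probability $\gtrsim\rho$. If $a\ge0$, then $a\rho\le1+b$, so $m\le c_0(1-b)/4$ on this event. If $a<0$, then $\rho=1$, so $m\le-c_0|a|/8-c_0b/2$ on it. In both cases,

$$\Pr(m\le1-c_0\kappa/8)\gtrsim\rho.\tag{7}$$

This gives $\mathbb E\sigma(-m)\gtrsim\rho$ and $\mathbb E\varphi(m)\gtrsim\kappa\rho$.

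For the upper bounds, put $\delta=c_0/(4\kappa)\le1$. Then $\sigma(-m)\le e^{-\delta m}$ and $\varphi(m)\le\delta^{-1}e^{-\delta m}$. Also $-\delta m\le-\delta a_+z_0+c_0\|z\|_1/4$ and $1/\rho=1+a_+/\kappa$. Hence (6) gives

$$\Big(\sigma(-m)+\frac{\varphi(m)}\kappa+\frac{\varphi(m)^2}{\kappa^2}\Big)f(z)\lesssim\exp\Big[-\frac{c_0}4\Big(\frac{z_0}\rho+|z_1|+|z_2|\Big)\Big].\tag{8}$$

The right side has integral $O(\rho)$, which proves (a).

*(b)* For each $h$, $1-p_{\theta'}\ge\sigma(-m'_h)$. The left side of (b) is therefore at most $H\,\mathbb E[\varphi(m)\varphi(-m')]$. Since $\varphi(-m')\le1+a'_+z_0+b'|z_1|$, inequality (8) bounds this by $O(\kappa\rho(1+a'_+\rho+b'))$. Now use $a'_+\le\kappa'/\rho'$ and $1+b'\le\kappa'$.

*(c)* Condition on the $Q\times H$ array recording which tokens were correct in the cached rollouts. The count $S$ is a function of this array, so every source is a mixture of the resulting conditional laws. Under such a law, $X_h$ is tilted by $\sigma(m')^s\sigma(-m')^{Q-s}$, where $s$ counts the correct tokens in position $h$. We bound the tilted mean of $\varphi(m)$ in each case.

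If $s=0$, the tilt is at most one, and by (7) its mean is $\gtrsim\rho'\ge\tilde\rho'$. If $s=Q$, the same argument applies with $-u'$ in (7).

If $0<s<Q$, the tilt is at most $e^{-|m'|}$. Since $|m'|=|\langle u',\xi\rangle|$, inequality (6) shows that its mean is

$$\gtrsim\Pr(|m'|\le1)\gtrsim(1+|a'|+b')^{-1}.$$

Integrating (8) first in $z_1$ gives

$$\mathbb E\big[\varphi(m)e^{-|m'|}\big]\lesssim\kappa\rho/(1+b').$$

In all cases the tilted mean is $O(\kappa\rho/\tilde\rho')$.

*(d)* Write $\theta^\circ=c\theta$. Its whitened parameter is $(1-c)\Sigma^{1/2}\theta_{\rm base}+cu$. Thus $b(\theta^\circ)\lesssim1$ and $a(\theta^\circ)\ge|a|/(4(1+b))-O(1)$. It follows that $\kappa(\theta^\circ)\lesssim1$ and $\rho(\theta^\circ)\lesssim\tilde\rho$. Apply (a). □

Part (a) gives $L_0\asymp1$. Applying (d) to a minimizer in the definition of $D(r)$ gives a comparator $U_r$ with

$$\|U_r\|^2\le D(r),\qquad L(U_r)\lesssim r,\qquad\kappa(U_r)\lesssim1.\tag{9}$$

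## B THE LOWER BOUND IN THEOREM 2

**A bound at each checkpoint.** Suppose $\mathrm{err}(\theta_T)\le\varepsilon$. Let the caches be built at times $0=\tau_0\le\dots\le\tau_k\le T$, and put $\tau_{k+1}=T$. Write $r(t)=C_1\tilde\rho(\theta_t)$ and $r_i=r(\tau_i)$.

By Lemma 2(d), $L(\theta_\tau^\circ)\le r(\tau)$, so $D(r(\tau))\le\|\theta_\tau\|^2$. Apply (5) with $U=\theta_\tau^\circ$, and then Lemma 2(c):

$$D(r(\tau))\lesssim r(\tau)\int_0^\tau\frac{dt}{\min\{r_i:\tau_i\le t\}}\qquad(\tau\le T).\tag{10}$$

Lemma 2 also gives $r_0\ge L_0$ and $r_{k+1}\le\bar\varepsilon:=C\varepsilon$. We may assume $\bar\varepsilon<L_0$, since otherwise the claim is trivial.

**Extracting levels.** Set $i_0=0$ and $\varepsilon_0=L_0$. While $\varepsilon_{j-1}>\bar\varepsilon$, let $i_j$ be the first index after $i_{j-1}$ with

$$r_{i_j}\le\max(\varepsilon_{j-1}/2,\bar\varepsilon),$$

and set $\varepsilon_j=\max(r_{i_j},\bar\varepsilon)$. The construction ends with $\varepsilon_J=\bar\varepsilon$ for some $J\le k+1$. Each of $\varepsilon_1,\dots,\varepsilon_{J-1}$ is at most half its predecessor. Also $r_i\ge\varepsilon_{l-1}/2$ whenever $i<i_l$.

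Let $S_l=\tau_{i_l}-\tau_{i_{l-1}}$. Since $r_{i_j}\le\varepsilon_j$, inequality (10) at time $\tau_{i_j}$ gives

$$D(\varepsilon_j)\lesssim\varepsilon_j\sum_{l\le j}S_l/\varepsilon_{l-1}.$$

Therefore

$$\sum_{j=1}^J\frac{\varepsilon_{j-1}}{\varepsilon_j}D(\varepsilon_j)\lesssim\sum_{l=1}^JS_l\sum_{j=l}^J\frac{\varepsilon_{j-1}}{\varepsilon_{l-1}}\le2T.$$

Pad the sequence at the front with copies of $L_0$. These add nothing because $D(L_0)=0$. Hence $\Phi_k(\bar\varepsilon)\lesssim T$. □

**An unrestricted oracle.** If $\theta_{\rm base}=0$, every prompt satisfies

$$\langle\nabla p_\theta,\theta\rangle=p_\theta\sum_hm_h\sigma(-m_h)\le H.$$

Under any time-dependent prompt distribution, it follows that $\|\theta_T\|^2\le2\omega_+HT$. By Lemma 2(a) and (d), reaching failure rate $\varepsilon$ then requires $T\gtrsim D(C\varepsilon)$.

## C THE UPPER BOUND IN THEOREM 2

Fix levels ending at $\varepsilon_{k+1}=\varepsilon$. Let $\tau_0=0$, and let $\tau_j$ be the first time that $L\le C_\star\varepsilon_j$. We show that $\tau_{k+1}$ is at most a constant times the sum in (2). Since $\mathrm{err}\le L$, this proves the upper bound.

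We choose a constant $\kappa_\star$ first, and then $Q_0$ and $C_\star\ge16\kappa_\star$. We may assume $L_0>C_\star\varepsilon$.

**Dynamics within a phase.** Phase $j$ runs from $\tau_{j-1}$ to $\tau_j$. Write $\theta'=\theta_{\tau_{j-1}}$, and let $I$ indicate that a prompt is retained. Thus $\mathbb E[I\mid x]=1-p_{\theta'}^Q$, except that $I=1$ in the first phase. Put $R=\log Q$.

To cover finite pools as well, write $\widehat{\mathbb E}$ for expectation over the training pool. We use only the following properties, for all $\theta$. They are immediate when $\widehat{\mathbb E}=\mathbb E$.

$$\begin{aligned}\widehat{\mathbb E}\,\ell_\theta&\le2L(\theta)+\kappa(\theta)\varepsilon,\qquad\widehat{\mathbb E}I\le2\,\mathbb EI+\varepsilon,\\ \widehat{\mathbb E}\big[I\ell_\theta\mathbf 1\{\ell_\theta\le R\}\big]&\ge\tfrac12\mathbb E\big[I\ell_\theta\mathbf 1\{\ell_\theta\le R\}\big]-\kappa(\theta)\varepsilon.\end{aligned}\tag{11}$$

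Let $q(p)=\omega(p)(1-(1-p)^Q)$ and $Z=\widehat{\mathbb E}I$, and define

$$F(\theta)=\widehat{\mathbb E}\Big[I\int_0^{\ell_\theta}q(e^{-s})\,ds\Big],\qquad G(\theta)=\widehat{\mathbb E}\big[Iq(p_\theta)\ell_\theta\big].$$

By (3), the flow is

$$\dot\theta=-\frac{\widehat{\mathbb E}[Iq(p_\theta)\nabla\ell_\theta]}{QZ}=-\frac{\nabla F}{QZ}.$$

In particular, $F$ is nonincreasing within the phase.

**Step 1: the retained prompts carry a constant share of the loss.** Put $A=\max(32/\omega_-,3\omega_+)$. We claim that for any $\kappa_\star$ and all sufficiently large $Q$, the conditions

$$\kappa(\theta),\kappa(\theta')\le\kappa_\star,\qquad16\kappa_\star\varepsilon\le L(\theta)\le2A^2L(\theta')\tag{12}$$

imply

$$L(\theta)/A\le F(\theta),\,G(\theta)\le A\,L(\theta).\tag{13}$$

Call a prompt bad if $\ell_\theta>R$ or $\log\frac1{1-p_{\theta'}}>R$. Lemma 2(a) gives $\rho/\rho'\lesssim\kappa'L(\theta)/L(\theta')$. Parts (a) and (b) then give

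$$\mathbb E[\ell_\theta\mathbf 1_{\rm bad}]\le\frac1R\,\mathbb E\Big[\ell_\theta^2+\ell_\theta\log\frac1{1-p_{\theta'}}\Big]\lesssim\frac{A^2\kappa_\star^2}{R}L(\theta).$$

The implied constant does not depend on $Q$. Choose $Q_0$ so that the bound is at most $L(\theta)/2$ for $Q\ge Q_0$.

On the remaining prompts, $1-p_{\theta'}\ge1/Q$, so $\mathbb E[I\mid x]\ge1/2$. By (11) and (12),

$$\widehat{\mathbb E}\big[I\ell_\theta\mathbf 1\{\ell_\theta\le R\}\big]\ge L(\theta)/8-L(\theta)/16=L(\theta)/16.$$

Since $q(e^{-s})\ge\omega_-/2$ for $s\le R$, the lower bounds in (13) follow, and so does $Z>0$. The upper bounds follow from $q\le\omega_+$ and $\widehat{\mathbb E}\ell_\theta\le3L(\theta)$.

If (12) holds along the run up to time $T$, with $\theta'$ the start of the current phase, Lemma 1 and (11) give

$$\int_0^T\frac{L(\theta_t)/A-A\big(L(U)+\kappa(U)\varepsilon\big)}{QZ_t}\,dt\le\tfrac12\big(\|U\|^2-\|\theta_T-U\|^2\big)\tag{14}$$

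for every $U$. Here $Z_t$ is the normalizer of the phase containing $t$.

**Step 2: the policy never becomes overconfident.** Take $\kappa_\star>\kappa(0)$. Up to time $\tau_{k+1}$ we have $L(\theta_t)\ge C_\star\varepsilon\ge16\kappa_\star\varepsilon$. Suppose there is a first time $T\le\tau_{k+1}$ at which $\kappa(\theta_T)=\kappa_\star$ or $L(\theta_T)=2A^2L(\theta')$. Then $T>0$, and (12) holds up to $T$.

By (13) and the monotonicity of $F$,

$$L(\theta_T)\le A^2L(\theta_t)\tag{15}$$

for all $t\le T$ in the current phase. Taking $\theta_t=\theta'$ excludes the second alternative, so $\kappa(\theta_T)=\kappa_\star$. Inequality (15) also holds for $t$ in earlier phases. Indeed, the current phase begins at a first hitting time of $L$, so $L(\theta_t)\ge L(\theta')$ for those $t$.

Take $U=\theta_T^\circ$. Lemma 2 gives $L(U)\lesssim L(\theta_T)/\kappa_\star$ and $\kappa(U)\lesssim1$. Also $\varepsilon\le L(\theta_T)/\kappa_\star$. Hence

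$$A\big(L(U)+\kappa(U)\varepsilon\big)\le C_2L(\theta_T)/\kappa_\star,$$

where $C_2$ depends on none of $\kappa_\star$, $Q$ and $C_\star$. Choose $\kappa_\star>C_2A^3$. By (15), the integrand in (14) is then strictly positive. By Lemma 1, the right side is nonpositive. This contradiction shows that (12) holds throughout the run.

**Step 3: phase lengths.** Fix $j$ and take $U=U_{\varepsilon_j}$ from (9). Before $\tau_j$ we have $L(\theta_t)>C_\star\varepsilon_j$. For a sufficiently large constant $C_\star$, the numerator in (14) is therefore at least $L(\theta_t)/(2A)$.

In phase $i\le j$, we have $L(\theta_t)\ge C_\star\varepsilon_i$. For $i\ge2$, inequality (11) and $1-p^Q\le Q(1-p)$ give

$$Z_t\le2Q\,L(\theta_{\tau_{i-1}})+\varepsilon\lesssim\varepsilon_{i-1}.$$

For $i=1$, $Z_t=1\lesssim\varepsilon_0$. Letting $T\uparrow\tau_j$ in (14) shows that $\tau_j$ is finite and that

$$\sum_{i\le j}(\tau_i-\tau_{i-1})\frac{\varepsilon_i}{\varepsilon_{i-1}}\lesssim D(\varepsilon_j).\tag{16}$$

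Keeping only the term $i=j$ gives $\tau_j-\tau_{j-1}\lesssim(\varepsilon_{j-1}/\varepsilon_j)D(\varepsilon_j)$. Sum over $j$ and optimize the levels. □

## D POWER-LAW TASKS

### D.1 The Exponent of a Task

Let $\Lambda(r)=\min\{\|v\|^2:\|v-\theta^\star\|_\Sigma\le r\}$. For small $r$,

$$D(Cr)\le r^{-2}\Lambda(r),\qquad D(r)\gtrsim r^{-2}\Lambda(Cr).$$

For the first bound, a feasible $v$ gives $U=v/r$ with $b\lesssim1$ and $a\ge1/r-O(1)$, so $L(U)\lesssim r$. For the second, $L(U)\le r$ forces $a\gtrsim(1+b)/r$, and then $\|U/a-\theta^\star\|_\Sigma\lesssim r$.

For a fixed task, $\Lambda(r)\to\|\theta^\star\|^2$ as $r\to0$, so $\gamma=2$.

Now suppose that, over a range of $\lambda$, the eigenvalues below $\lambda$ contribute $\asymp\lambda^s$ to $\|\theta^\star\|_\Sigma^2$, where $0<s<1$. Truncating $\theta^\star$ at $\lambda\asymp r^{2/s}$ and summing dyadically gives $\Lambda(r)\lesssim\lambda^{s-1}$. Every feasible $v$ must fit a constant share of the contribution below $C\lambda$, which gives the reverse bound. Thus $\gamma=2/s$ over the corresponding range.

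### D.2 Proof of Corollary 1

By Theorem 2, it suffices to show $\Phi_k(\varepsilon)\asymp\varepsilon^{-\gamma_k}$. Put $B=\gamma+1$.

For the lower bound, discard the terms of (2) with $\varepsilon_j>r_{\max}$ and renumber the remaining $n\le k+1$ terms. Then $\varepsilon_0\gtrsim1$, and the terms are of order $A_j=\varepsilon_{j-1}\varepsilon_j^{-B}$. Their weighted product telescopes:

$$\prod_{j=1}^nA_j^{B^{j-1}}=\varepsilon_0\,\varepsilon^{-B^n}.$$

The weights sum to $(B^n-1)/\gamma$. Hence $\max_jA_j\gtrsim\varepsilon^{-\gamma_{n-1}}\ge\varepsilon^{-\gamma_k}$.

For the upper bound, put $M=\varepsilon^{-\gamma_k}$ and $x_j=M^{-(1-B^{-j})/\gamma}$. Then $x_0=1$, $x_{k+1}=\varepsilon$ and $x_{j-1}x_j^{-B}=M$. For $j\ge1$, choose

$$\varepsilon_j=\min(L_0,\,2^{k+1-j}x_j).$$

Terms with $\varepsilon_j=L_0$ vanish. Every other term is $O(2^{-\gamma(k+1-j)}M)$, so the sum is $O(M)$.

The refresh count follows from $\gamma_k-\gamma=\gamma/(B^{k+1}-1)$. □

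### D.3 Proof of Corollary 2

With halving levels, (16) gives $\tau_j\lesssim D(\varepsilon_j)$. This proves the first statement.

Suppose a run first reaches $\varepsilon$ at time $T$, and let $r_i$ be the smallest value among its caches so far. By (10),

$$T\gtrsim r_i\,\varepsilon^{-\gamma-1}.$$

This proves the third statement.

If $T\lesssim\varepsilon^{-\gamma}$, the same inequality gives $r_i\lesssim\varepsilon$. Applying (10) at $\tau_i$ gives $D(r_i)\lesssim\tau_i\le T$, so $r_i\gtrsim\varepsilon$. Thus each target has a cache with $r_i\asymp\varepsilon$. Targets in a geometric sequence with a sufficiently large constant ratio require distinct caches, which proves the second statement. □

### D.4 Proof of Theorem 3

**Monotonicity.** The uniform flow is gradient ascent on $\mathbb E\int_0^{p_\theta}\omega$. Consequently, $\mathrm{err}(\theta_t)\lesssim\mathrm{err}(\theta_s)$ for $s\le t$, and

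$$\mathbb E\sigma(m)\ge\mathbb Ep_{\theta_t}\gtrsim\mathbb Ep_0\gtrsim1.$$

The one-token estimate in Lemma 2(a), applied to $-u$, now gives $a_-\lesssim1+b$. Writing $n=\|u\|$, we obtain $\rho\asymp(1+b)/(1+n)$ along the run.

**Progress toward a comparator.** Take $U=U_r$ with $r$ small. By (9), its margin is $m_U=a_Uz_0+b_Ug_U$, with $a_U\gtrsim1/r$ and $b_U\lesssim1$. Write $\dot\sigma(m)=\sigma(m)\sigma(-m)$. Independence of the tokens gives

$$-\frac12\frac d{dt}\|\theta_t-U\|^2\ge H(\mathbb E\sigma(m))^{H-1}\Big(\omega_-a_U\,\mathbb E[\dot\sigma(m)z_0]-\omega_+\mathbb E\big[\dot\sigma(m)(|m|+b_U|g_U|)\big]\Big).$$

For $n>0$, choose orthonormal coordinates $v_1,v_2,v_3$ of $\xi$ such that

$$|m|=n|v_1|,\qquad z_0=|av_1+bv_2|/n,\qquad|g_U|\le\|v\|_1.$$

The upper bound in (6) shows that the last expectation is $O(1/(1+n))$. Apply the lower bound in (6) on the box $|v_1|\le c_0/(1+n)$, $|v_2|,|v_3|\le c_0$:

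$$\mathbb E[\dot\sigma(m)z_0]\gtrsim\frac1{n(1+n)}\Big(\frac{|a|}{1+n}+b\Big)\ge\frac{1+b}{(1+n)^2}\asymp\frac\rho{1+n}.$$

Both estimates extend to $n=0$ by continuity. Hence there is a constant $C_3$ such that

$$\rho(\theta_t)\ge C_3r\quad\Longrightarrow\quad-\frac d{dt}\|\theta_t-U_r\|^2\gtrsim\frac1{1+n}\asymp\frac\rho{1+b}.\tag{17}$$

**Bounding $b$.** Fix a time $t$ before the target is reached, and put $\rho=\rho(\theta_t)$. Take $r=c\rho$ for a small constant $c$. By monotonicity, (17) applies on all of $[0,t]$. Thus $\|\theta_t-U_r\|\le\|U_r\|$, and so $\|\theta_t\|^2\lesssim\rho^{-\gamma}$.

Lemma 2(d) gives $D(C_1\rho)\le\|\theta_t\|^2/(1+b)^2$. If $C_1\rho\le r_{\max}$, these two bounds imply $b\lesssim1$. Otherwise $\|\theta_t\|\lesssim1$, and $b\lesssim1$ because $\|\Sigma\|_{\rm op}\le1$.

Finally, take $r=c\varepsilon$. By (17), the squared distance to $U_r$ falls at rate $\gtrsim\varepsilon$ until the target is reached. It starts at no more than $D(c\varepsilon)$, so the cost is $O(\varepsilon^{-\gamma-1})$. □

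## E FINITE POOLS

We verify (11) and then prove Proposition 1.

**Uniform estimates.** For each prompt and each refresh, draw an independent uniform variable $V$ in advance, and set $I=\mathbf 1\{V\le1-p_{\theta'}^Q\}$. This has the required distribution, because $\theta'$ depends only on the pool and on earlier caches.

Consider the functions $\ell_\theta$, $I$ and $I\ell_\theta\mathbf 1\{\ell_\theta\le R\}$ for all $\theta,\theta'$, including the case $I=1$. Their superlevel sets are defined by fixed formulas using arithmetic, comparisons and the exponential function. Such families have finite VC dimension (Macintyre and Sontag, 1993).

The relative VC inequalities (Anthony and Shawe-Taylor, 1993) imply that, with probability at least $1-1/N$, every set $E$ in such a family satisfies

$$\tfrac12\Pr(E)-\delta\le\widehat{\Pr}(E)\le2\Pr(E)+\delta,\qquad\delta=O(N^{-1}\log N).$$

Take a union bound over the $k$ refreshes.

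Pointwise, $\ell_\theta\le\kappa(\theta)\sum_h(1+\|\xi_h\|)$. By (6), the coordinates of $\xi$ have exponential tails. With probability tending to one, it follows that $\ell_\theta=O(\kappa(\theta)\log N)$ on the whole pool, simultaneously for all $\theta$. The other two functions are bounded by constants. Integrating the VC inequalities over levels gives (11), with additive errors

$$O\big(\kappa(\theta)N^{-1}\log^2N\big)=o(\kappa(\theta)\varepsilon)$$

for the two loss bounds and $o(\varepsilon)$ for the bound on $\widehat{\mathbb E}I$.

**Costs.** Appendices C and D.2 now bound the training cost by $O(\varepsilon^{-\gamma_k})$. The caches add $O(kN)=o(\varepsilon^{-2})$. This proves the first statement.

For a strategy without a cache, apply (5) on the pool with $U=\theta_T^\circ$. If $\mathrm{err}(\theta_T)\le C_\star\varepsilon$, Lemma 2 and (11) give

$$\varepsilon^{-2}\lesssim D(C\varepsilon)\le\|\theta_T\|^2\lesssim T\,\widehat{\mathbb E}\ell_U\lesssim T\varepsilon.$$

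Thus $T\gtrsim\varepsilon^{-3}$, which proves the second statement. □
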